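# Counting the Components of a Mixture of DAGs from Its Conditional Independence Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saeed, Panigrahi and Uhler represent a mixture of $K$ causal DAGs by a graph that contains $K$ copies of every variable. We ask how many of these copies are needed to explain the conditional independence relations of the pooled distribution. On $n\ge4$ variables, we prove that $\lfloor n/2\rfloor$ components always suffice and are sometimes necessary. If the explanation may also use arbitrarily many hidden variables, the exact bound is $\lfloor (n-1)/2\rfloor$. Thus, under faithfulness, a pattern of independences alone can certify linearly many latent classes. For a class of mixtures that contains every mixture up to three added variables, we give a formula for the least number of components. It has the chromatic number and the order dimension as special cases, and deciding whether two components suffice is NP-hard. With interventions, the maximum grows to $2^{n-O(\log n)}$.

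## 1. INTRODUCTION

Data used for causal discovery often pool several populations whose causal graphs differ, such as patients with different subtypes of a disease. Saeed et al. (2020) introduced the *mixture DAG* for this setting. It places the $K$ component DAGs side by side and joins them through a node for the latent label. They showed that its separation statements are conditional independence relations of the pooled distribution. They also showed that, under a compatibility assumption, these statements are those of a single maximal ancestral graph (MAG).

In applications $K$ is unknown, and conditional independence may seem the wrong tool for finding it. In an ordinary latent variable DAG, d-separation does not depend on how many states a latent variable has. A mixture DAG behaves differently. Suppose that $w_1$ causes $v_1$ in some population, $v_1$ causes $w_2$ in every population, and $w_2$ causes $v_2$ in some population. If $w_1$ is independent of $v_2$, then the first and the last effect should occur in different populations. To make this a proof, however, one must rule out all other explanations, including those with different edges, different varying mechanisms or hidden confounders.

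This paper asks: *how many components can conditional independence detect?* Our contributions are the following.

- We determine the largest number of components needed on $n$ variables. It is $\lfloor n/2\rfloor$, or $\lfloor (n-1)/2\rfloor$ if hidden variables may be added (Theorem 3.2). Both values are attained by DAGs with a common topological ordering.
- We give an exact formula for *marked* mixtures (Theorem 4.2). It shows that independence relations can also determine which effects belong to which component (Example 2).
- We prove that the least number of components is NP-hard to compute or approximate (Theorem 4.4), and that interventions raise its maximum from linear to exponential (Proposition 5.1).

## 2. PRELIMINARIES & RELATED WORK

### 2.1. DAGs and d-Separation

We use the walk form of d-separation (Shachter, 1998). A walk may repeat nodes and edges. It is *open given $C$* if every collider on it is in $C$ and every other occurrence of a node, including the two ends, is outside $C$. Two sets are d-separated given $C$ if no open walk joins them. Equivalently, $C$ separates them in the moral graph of the ancestors of the three sets (Lauritzen, 1996). A walk without colliders is a *trek*. It consists of two directed paths, its *legs*, which start at a common *top*.

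Two DAGs have the same d-separations if and only if they have the same skeleton and unshielded colliders (Verma and Pearl, 1990). An edge $a\to c$ is *covered* if $\mathrm{pa}(c)=\mathrm{pa}(a)\cup\{a\}$. Reversing a covered edge gives a DAG with the same d-separations. Any two DAGs with the same d-separations are linked by such reversals, applied only to edges on which they differ (Chickering, 1995).

### 2.2. Mixtures of DAGs

A *mixture* $M$ on $V$ consists of DAGs $D^{(1)},\dots,D^{(K)}$ on $V$ and a set $\Delta\subseteq V$ of *varying* nodes. The remaining nodes are *invariant*, and each of them has the same parents in all components. If $K=1$ we require $\Delta=\emptyset$. In the statistical model, the invariant nodes are those whose conditional distribution is the same in all components.

The *mixture DAG* is the disjoint union of the components, together with a node $y$ that points to every copy of every varying node. Let $[A]$ denote all copies of the nodes in $A$. We write
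$$A\perp B\mid C$$
if $[A]$ and $[B]$ are d-separated given $[C]$. Each such statement is a conditional independence relation of the pooled distribution, and some pooled distribution satisfies no others (Saeed et al., 2020, Theorem 3.2 and Proposition 3.5). Such a distribution is called *faithful*.

Two mixtures are *equivalent* if they have the same statements $A\perp B\mid C$. Two nodes are *dependent* if the empty set does not separate them, and *inseparable* if no set does. A set $A$ is *stable given $C$* if $[A]$ and $y$ are d-separated given $[C]$. When describing walks, we do not distinguish a node from its copies.

### 2.3. Counting Latent Classes

Strobl (2023) extended the Markov property of the mixture DAG to more general mixing variables. He also pointed out that two consecutive edges lying in different components need not create a dependence. Saeed et al. (2020, Example 2) gave a mixture on five nodes that no MAG represents. These two examples are the starting point of our constructions.

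Varıcı et al. (2024a) studied inseparable pairs by means of directed paths through varying nodes. The reach set defined below records such paths. Varıcı et al. (2024b) learn the union of the component edges from interventions, and show by examples that the components themselves may or may not be determined. To our knowledge, no earlier work bounds the number of components that a pattern of independences can require.

Existing lower bounds on the number of states of a hidden variable use numerical information, such as the nonnegative rank of a probability table (Zjawin et al., 2021). Mazaheri et al. (2026) use ranks to learn a graph shared by a known number of classes. We use only which independences hold.

The combinatorial problem that appears here has two classical relatives. One is the dimension of a partial order, which is at most $n/2$ on $n\ge4$ points by Hiraguchi's inequality (see Trotter, 1992). The other is writing a digraph as a union of partial orders, for which Fishburn and Spencer (1971) showed that the worst case needs $(1+o(1))\log_2 n$ orders. See Gutowski et al. (2026) for the hardness of that problem. Most of our work goes into showing that every equivalent mixture must solve a covering problem of this kind.

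## 3. NUMBER OF COMPONENTS

In this section we state the main result. We then summarize a mixture by data that do not mention $K$, which gives the upper bounds, and construct the mixtures that attain them.

### 3.1. Main Result

**Definition 3.1 (Component Numbers).** For a mixture $M$ on $V$, let $\kappa(M)$ be the least number of components of an equivalent mixture on $V$. Let $\kappa_{\rm hid}(M)$ be the least number of components of a mixture on any finite superset of $V$ that has the same statements $A\perp B\mid C$ for $A,B,C\subseteq V$.

The competing mixture may have different edges and a different varying set, and its components need no common ordering. Clearly $\kappa_{\rm hid}\le\kappa$. Suppose that a distribution is faithful to $M$. Then every faithful description of it as a mixture of DAGs has at least $\kappa(M)$ components, and at least $\kappa_{\rm hid}(M)$ if hidden variables are allowed.

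**Theorem 3.2.** *Let $n\ge4$. As $M$ ranges over the mixtures on $n$ nodes,*

- *$\kappa(M)$ takes exactly the values $1,\dots,\lfloor n/2\rfloor$, and*
- *$\kappa_{\rm hid}(M)$ takes exactly the values $1,\dots,\lfloor (n-1)/2\rfloor$.*

*Every value is attained by a mixture whose components have a common topological ordering.*

The separations of a DAG with hidden nodes are those of a MAG (Richardson and Spirtes, 2002). The case $n=4$ therefore shows that the five-node example of Saeed et al. is as small as possible.

### 3.2. Reach Set

The *shared graph* $G$ of a mixture has node set $V$ and consists of the edges into invariant nodes. It is a subgraph of every component, and varying nodes have no parents in it. We write $x\le x'$, and call $x$ a *shared ancestor* of $x'$, if $G$ has a directed path from $x$ to $x'$, possibly of length zero. An *arc* is a pair $(x,v)$ with $x$ invariant, $v$ varying and $v\not\le x$.

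**Definition 3.3 (Reach Set).** Let $T_j$ be the set of pairs $(x,v)$, with $x$ invariant and $v$ varying, such that $D^{(j)}$ has a directed path from $x$ to $v$ whose second node is varying. The *reach set* is $T=T_1\cup\dots\cup T_K$.

Since the components are acyclic, $T$ consists of arcs. Let $F(A,C)$ be the set of nodes joined to $A$ by a walk in $G$ that is open given $C$. It contains $A$ and is disjoint from $C$.

**Lemma 3.4.** *Let $A,B,C$ be disjoint. The set $[A]$ is d-separated from $[B]\cup\{y\}$ given $[C]$ if and only if*

1. *$F(A,C)$ contains no node of $\Delta\cup B$, and*
2. *there is no $(x,v)\in T$ such that $x\in F(A,C)$ and $v$ is a shared ancestor of a node of $B\cup C$.*

*Moreover, $A\perp B\mid C$ if and only if these conditions hold as stated or with $A$ and $B$ exchanged.*

So the independences depend only on $(\Delta,G,T)$. It remains to see how $T$ can be divided among components.

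**Definition 3.5 (Cover Number).** Two arcs $(x,v),(x',v')$ are *composable* if $v\le x'$, and their *composite* is $(x,v')$. A set of arcs is *transitive* if it contains the composite of each of its composable pairs.

A composable pair is *shielded* if $v\le c\le x'$ for some child $c$ of $x$ in $G$. The composite is then an arc, because $x\le x'$. The *closure* $\overline R$ of a set $R$ of arcs is obtained by adding composites of shielded pairs for as long as possible.

The *cover number* $\mathrm{cov}(M)$ is the least $k\ge1$ for which there are transitive sets $R_1,\dots,R_k$ with $\overline{R_1\cup\dots\cup R_k}=\overline T$.

**Lemma 3.6.** *(a) Mixtures with the same $\Delta$, $G$ and $\overline T$ are equivalent.*

*(b) Each $T_j$ is transitive. Conversely, adding a transitive set $R$ of arcs to $G$ as edges gives a DAG whose set $T_j$ is $R$.*

Both lemmas are proved in Appendix A.

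**Example 1.** Let $\Delta=\{v_1,v_2\}$, and let $G$ have the single edge $v_1\to w_2$. Add $w_1\to v_1$ in one component and $w_2\to v_2$ in another. The two arcs of $T$ are composable, but their composite is not in $\overline T=T$. Hence the cover number is two. The missing composite is visible as the statement $w_1\perp v_2$.

The poset compatibility assumption of Saeed et al. excludes this behavior. Any two varying nodes are adjacent in each of their component MAGs, so compatibility makes the ancestor relation on $\Delta$ the same in all components. Then $T$ is transitive, and two components suffice however large $K$ is.

**Proposition 3.7 (Upper Bounds).** *With $I=V\setminus\Delta$,*
$$\kappa(M)\le\max\{2,\mathrm{cov}(M)\}\le\max\{2,\min(|\Delta|,|I|)\},$$
$$\kappa_{\rm hid}(M)\le\max\{1,\min(|\Delta|,|I|-1)\}.$$

*Proof.* The first inequality is Lemma 3.6, with the component repeated if $\mathrm{cov}(M)=1$. Two arcs with the same head or the same tail are never composable. Grouping $T$ by heads or by tails gives the second inequality.

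When hidden nodes are allowed, a single graph need not be repeated, since $y$ can be made an ordinary hidden node. It remains to save one group when $|I|\ge2$. Let $x_1,x_2$ be the first two invariant nodes in a topological ordering of $G$.

Suppose that $x_1\to x_2$. A composable pair of arcs with tails in $\{x_1,x_2\}$ has the form $(x_1,v),(x_2,v')$, and so is shielded. Hence the arcs of $\overline T$ with these two tails form one transitive set.

Otherwise all parents of $x_1$ and $x_2$ are varying. Give each $x_i$ a new hidden invariant parent $h_i$, and replace each arc $(x_i,v)$ by $(h_i,v)$. The new arcs together form a transitive set. The sets $F(A,C)\cap V$ do not change. If $F(A,C)$ misses $\Delta$, no open walk from $A$ enters $x_i$ from a varying parent, so $h_i\in F(A,C)$ exactly when $x_i\in F(A,C)$. By Lemma 3.4, the statements on $V$ are unchanged. ∎

### 3.3. Mixtures That Need Many Components

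Let $H$ be an undirected graph on $\{1,\dots,m\}$, with $m\ge2$. The mixture $M_H$ has invariant nodes $w_1,\dots,w_m$ and varying nodes $v_1,\dots,v_m$. Its shared graph has an edge $v_i\to w_t$ whenever $i<t$ and $it$ is an edge of $H$. There are $m$ components, and the $i$th has the one further edge $w_i\to v_i$. Thus $T=\{(w_i,v_i):1\le i\le m\}$.

The mixture $M_H^z$ has one more invariant node $z$, with shared edges $z\to w_t$ for all $t\ge2$. The ordering $z,w_1,v_1,\dots,w_m,v_m$ is topological for all components.

In both mixtures, a subset of $T$ is transitive exactly when its indices form an independent set of $H$. So the cover number is the chromatic number $\chi(H)$. The next theorem says that no other explanation does better. Its proof is in Appendix B.

**Theorem 3.8.** *If vertex $1$ is adjacent to all other vertices of $H$, then*
$$\kappa(M_H)=\chi(H)\qquad\text{and}\qquad\kappa_{\rm hid}(M_H^z)=\kappa(M_H^z)=\chi(H).$$

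*Proof of Theorem 3.2.* Proposition 3.7 gives the upper bounds, and a single DAG gives the value one. For a value $m\ge2$, let $H$ be the complete graph on $m$ vertices. Then $M_H$ has $2m$ nodes and $M_H^z$ has $2m+1$. Add isolated invariant nodes to reach $n$.

This padding does not lower $\kappa_{\rm hid}$, since the added nodes of a competing mixture can be treated as hidden. It does not lower $\kappa$ either. In an equivalent mixture no edge joins an added node to an original one, so the added nodes can be deleted. ∎

## 4. COMPUTING THE NUMBER OF COMPONENTS

In general $\kappa$ can be much smaller than the cover number. For example, take shared edges $v_i\to w_t$ for all $i\ne t$ and arcs $(w_i,v_i)$, for $1\le i,t\le m$. The cover number is $m$. But Lemma 3.4 gives no separations at all, so a complete DAG is equivalent to this mixture. The following condition makes the varying set visible and removes the gap.

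**Definition 4.1 (Marked Mixture).** A mixture with $|\Delta|\ge2$ is *marked* if it has an invariant node $r$ and a varying node $b$ such that

1. $r\to b$ is an edge of some component, and no other edge of any component touches $r$ or $b$; and
2. every other varying node $v$ has an arc $(u,v)\in T$ with $u$ parentless.

Any mixture $M$ with $\Delta\ne\emptyset$ extends to a marked mixture $M^+$. Add invariant nodes $u,r$ and a varying node $b$. In every component, add $r\to b$ and add $u\to v$ for each original varying node $v$. The cover number does not change, because the new arcs can be put into every set of a cover.

**Theorem 4.2.** *If $M$ is marked, then $\kappa(M)=\max\{2,\mathrm{cov}(M)\}$. More precisely, every mixture equivalent to $M$ can be turned, by reversing covered edges between invariant nodes, into a mixture with the same $\Delta$, $G$ and $\overline T$ as $M$.*

The proof is in Appendix C. If $G$ has no edge between invariant nodes, there are no reversals and no shielded pairs. The components of any equivalent mixture then cover $T$ itself by transitive sets.

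**Example 2.** Treatments $w_1,\dots,w_m$ are given in sequence and have outcomes $v_1,\dots,v_m$. Each treatment is chosen from all earlier outcomes by a rule common to all patients, so $v_i\to w_t$ is shared for $i<t$. Partition the treatments into $K\ge2$ nonempty blocks. Patients of subtype $j$ respond to block $j$, so component $j$ has the edges $w_i\to v_i$ for $i$ in that block. Call this mixture $M$.

If $i<t$ lie in different blocks, then $(w_i,v_i)$ and $(w_t,v_t)$ are composable and their composite is not in $T$. Hence every mixture equivalent to $M^+$ has at least $K$ components. If it has exactly $K$, then the sets
$$\{i: w_i\text{ is an ancestor of }v_i\text{ in component }j\},\qquad 1\le j\le K,$$
are the original blocks. So the pooled independences determine the least number of subtypes and, for that number, which treatments work in which subtype. ∎

The *dimension* of a finite partial order $P$ is the least number of linear extensions whose intersection is $P$. It is also a component number. The proof uses the standard splitting and alternating cycle arguments of dimension theory (see Trotter, 1992).

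**Corollary 4.3.** *For every partial order $P$ of dimension at least two, there is a mixture on $2|P|+3$ nodes with $\kappa=\dim P$.*

*Proof.* Take an invariant node $w_p$ and a varying node $v_p$ for each $p\in P$. Let $v_p\to w_q$ be shared when $p\preceq q$. Let $T$ consist of all arcs, that is, all $(w_q,v_p)$ with $p\not\preceq q$, and use one component for each arc.

A linear extension $L$ gives the transitive set $\{(w_q,v_p):q<_Lp\}$. A family of such sets covers $T$ exactly when the extensions intersect in $P$.

Conversely, let $R$ be transitive, and add to $\prec$ the pairs $(q,p)$ with $(w_q,v_p)\in R$. A cycle would compose to some $(w_q,v_p)\in R$ with $p\preceq q$, which is not an arc. So the relation is acyclic, and $R$ lies in the set given by some linear extension. Thus $\mathrm{cov}(M)=\dim P$, and Theorem 4.2 applies to $M^+$. ∎

**Theorem 4.4.** *Let a mixture be given by its components and its varying set. The following problems are NP-hard, even when the components have a common topological ordering:*

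1. *deciding $\kappa\le k$, for each fixed $k\ge2$;*
2. *deciding $\kappa_{\rm hid}\le k$, for each fixed $k\ge4$;*
3. *approximating either number within a factor $n^{1-\varepsilon}$, for each fixed $0<\varepsilon<1$.*

*Proof.* Deciding $\chi(H)\le k$ is NP-hard for each $k\ge3$. Since $\kappa(M_H^+)=\max\{2,\chi(H)\}$, this proves (1) for $k\ge3$. The case $k=2$ is in Appendix D.

Adding a vertex adjacent to all others raises the chromatic number by one, so Theorem 3.8 gives (2). It also gives (3), because the construction has linearly many nodes and approximating the chromatic number of an $m$-vertex graph within $m^{1-\varepsilon}$ is NP-hard for every such $\varepsilon$ (Zuckerman, 2007). ∎

## 5. INTERVENTIONS

The linear bound is specific to observational data. Following Varıcı et al. (2024b), a hard intervention on $X\subseteq V$ turns $M$ into a mixture $M_X$, in which all edges into $X$ are deleted and the varying set is $\Delta\setminus X$. Let $\kappa_{\rm do}(M)$ be the least number of components of a mixture $M'$ on $V$ such that $M'_X$ is equivalent to $M_X$ for every $X$.

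**Proposition 5.1.** *Let $n\ge4$ and $N=\binom{n-2}{\lfloor n/2\rfloor-1}$. The maximum of $\kappa_{\rm do}$ on $n$ nodes lies between $(N-n-1)/n^2$ and $n^22^n$.*

*Proof.* For each $X$ and each arc in the reach set of $M_X$, keep one component that produces this arc. Keep at least two components if $K\ge2$. Lemma 3.4 gives the upper bound.

For the lower bound, fix nodes $s,e$ and an ordering of $W=V\setminus\{s,e\}$. Let $\Delta=V\setminus\{s\}$. Let $\mathcal F$ be a nonempty family of subsets of $W$ of size $\lfloor n/2\rfloor-1$. For each $Y\in\mathcal F$, take two identical components consisting of the path from $s$ through $Y$, in order, to $e$.

Let $Y'\subseteq W$ have the same size. After an intervention on $W\setminus Y'$, the nodes $s$ and $e$ are dependent exactly when $Y'\in\mathcal F$. So the $2^N-1$ families are pairwise distinguishable. There are at most $2^{n+Kn^2}$ mixtures with $K$ components, and smaller mixtures can be padded by repetition. If $K$ components always suffice, then $n+Kn^2\ge N-1$. ∎

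## 6. DISCUSSION

Conditional independence detects components by showing that two effects never occur in the same population. We determined exactly how many components can be detected in this way, with and without hidden variables in the competing explanation. None of this is visible under poset compatibility, where two components always suffice.

The results concern exact independence relations under faithfulness, and we have not studied sample sizes. The formula of Theorem 4.2 is proved for marked mixtures and for competitors without hidden variables. Formulas for unmarked mixtures and for $\kappa_{\rm hid}$ remain open.

## References

- Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- Fishburn, P. C. and Spencer, J. H. (1971). Directed graphs as unions of partial orders. *Pacific Journal of Mathematics*, 39:149–161.
- Gutowski, G., Jilg, D., Lauerbach, A., and Rams, M. (2026). Decomposing directed graphs into partial orders is hard. arXiv:2610.37379.
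- Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press.
- Lovász, L. (1973). Coverings and colorings of hypergraphs. *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*.
- Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. (2026). Causal discovery in mixtures of populations. *UAI*. arXiv:2311.07454.
- Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030.
- Saeed, B., Panigrahi, S., and Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*. arXiv:2001.11940.
- Shachter, R. D. (1998). Bayes-ball: The rational pastime. *UAI*.
- Strobl, E. V. (2023). Causal discovery with a mixture of DAGs. *Machine Learning*, 112. arXiv:1901.09475.
- Trotter, W. T. (1992). *Combinatorics and Partially Ordered Sets: Dimension Theory*. Johns Hopkins University Press.
- Varıcı, B., Katz-Rogozhnikov, D., Wei, D., Sattigeri, P., and Tajer, A. (2024a). Separability analysis for causal discovery in mixture of DAGs. *Transactions on Machine Learning Research*.
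- Varıcı, B., Katz-Rogozhnikov, D., Wei, D., Sattigeri, P., and Tajer, A. (2024b). Interventional causal discovery in a mixture of DAGs. *NeurIPS*. arXiv:2406.08666.
- Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
- Zjawin, B., Wolfe, E., and Spekkens, R. W. (2021). Restricted hidden cardinality constraints in causal models. arXiv:2109.05656.
- Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128.

## APPENDIX

### A. Proofs of Lemmas 3.4 and 3.6

*Proof of Lemma 3.4.* Write $F=F(A,C)$. A walk in $G$ is present in every component.

Suppose that (1) fails. Then an open walk from $A$ reaches $B$, or it reaches a varying node. In the second case it does not arrive through an arrowhead, so it extends to $y$.

Suppose that (1) holds and (2) fails. Then some component has a directed path from a node $x\in F$ to $B\cup C$ whose second node $v_0$ is varying. Follow an open walk in $G$ from $A$ to $x$, and then follow this path to its first node in $B\cup C$. If that node is in $B$, we have an open walk to $B$. If it is in $C$, return along the path to $v_0$ and step to $y$. This walk is open.

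Conversely, assume (1) and (2). Suppose that an open walk leads from $A$ to $B\cup\{y\}$, and stop it at its first visit to that set. By (1), it uses an edge outside $G$. Let $x$ be the node from which it takes the first such edge.

If this edge points into $x$, then $x$ is varying. The preceding edge, if there is one, lies in $G$ and so points out of $x$. Hence $x\in F\cap\Delta$, contradicting (1).

Otherwise the edge points from $x\in F$ to a varying node, and $x$ is invariant by (1). The walk continues along a directed path until it ends in $B$ or meets a collider in $C$. The last varying node $v$ of this path gives an arc $(x,v)\in T$ that violates (2).

For the final claim, open walks from $A$ to $y$ and from $B$ to $y$ join to an open walk from $A$ to $B$. So $A\perp B\mid C$ forces $A$ or $B$ to be stable, as Saeed et al. also observe. ∎

*Proof of Lemma 3.6.* (a) We show that condition (2) survives the addition of a shielded composite. Let $(x,v),(x',v')$ be shielded by $c$, with $x\in F(A,C)$. By (2), $v$ is a shared ancestor of no node of $C$. So the path $x\to c\to\dots\to x'$ in $G$ avoids $C$, and $x'\in F(A,C)$. Condition (2) for $(x',v')$ now gives it for $(x,v')$.

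(b) Concatenating paths shows that $T_j$ is transitive. Conversely, consecutive edges of $R$ along a directed walk in $G\cup R$ are composable. Hence the tail of the first and the head of the last form an arc of $R$. A directed cycle would give $(x,v)\in R$ with $v\le x$, which is impossible. The same observation shows that the resulting set $T_j$ equals $R$. ∎

### B. Proof of Theorem 3.8

A node is *affected* if it has a varying shared ancestor, possibly itself. We first collect some facts that hold in every mixture.

**Lemma B.1.**

- (a) *If $A\perp B\mid C$, then $A$ or $B$ is stable given $C$. A node $x$ is not stable given $C$ if some directed path in $G$ from a varying node to $x$ avoids $C$. In particular, two affected nodes are dependent.*
- (b) *A directed path in the mixture DAG that ends at an unaffected node lies in a copy of $G$, and all its nodes are unaffected.*
- (c) *Let $A\perp B\mid C$ and $x\notin A\cup B\cup C$. If $x$ is a shared ancestor of a node of $A\cup B\cup C$, or is a parentless invariant node, then $A\perp B\mid C\cup\{x\}$.*
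- (d) *Let $x$ be invariant, and let $B$ contain no parent of $x$ and no descendant of $x$ in any component. Then $x\perp B\mid\mathrm{pa}(x)$.*
- (e) *The two ends of an arc of $T$ are inseparable.*

*Proof.* Parts (a), (d) and (e) follow from Lemma 3.4. For (d), note that $F(x,\mathrm{pa}(x))$ consists of $x$ and its descendants in $G$. For (b), an unaffected node is invariant and its parents are unaffected. In the first case of (c), the relevant moral graph does not change and the separator grows. In the second case, $x$ is never a collider. ∎

**Statements of the model.** Proposition 3.7 gives the upper bounds. We prove the two lower bounds together. Put $Z=\emptyset$ for $M_H$ and $Z=\{z\}$ for $M_H^z$, and write $u=w_1$. With parents and children taken in this mixture, define
$$P_t=\mathrm{pa}(w_t),\qquad S_t=V\setminus(\{v_t\}\cup\mathrm{ch}(v_t)),\qquad B_t=S_t\setminus(P_t\cup\{w_t\}).$$
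Thus $P_1=\emptyset$ and $B_1=Z\cup\{v_2,\dots,v_m\}$. For $t\ge2$ we have $v_1\in P_t$ and $u\in B_t$. Also, $v_l\in B_t$ for $l>t$. The following statements hold.

- **(S1)** $w_t\perp B_t\mid P_t$, and this fails if any node of $V\setminus S_t$ is added to $P_t$.
- **(S2)** Nodes adjacent in a component are inseparable. The pairs $u,w_2$ and $v_1,v_2$ are dependent. If $z$ is present, then $z$ and $v_t$ are dependent for $t\ge2$.
- **(S3)** If $z$ is present, then $z\perp v_t\mid C_t$, where $C_t=\{w_2,\dots,w_t,v_1,\dots,v_{t-1}\}$. In particular, $z\perp v_1$.

The separation in (S1) is Lemma B.1(d). An added node opens a walk from $w_t$ through $v_t$ to $y$. The set $B_t$ is also connected to $y$, through $v_2$ if $t=1$ and through $u\to v_1\leftarrow y$ otherwise. Statement (S2) is immediate. Statement (S3) follows from Lemma 3.4, since $F(z,C_t)=\{z,w_{t+1},\dots,w_m\}$.

Now let $M'$ be any mixture with the same statements on $V$, where hidden nodes are allowed if $z$ is present. From here on, walks, components, the relation $\le$, and the words varying, affected and stable refer to $M'$. Its shared graph is $G'$.

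By (S1) and Lemma B.1(c), each $S_t$ contains all observed shared ancestors of its members. Now $S_1=Z\cup\{u,v_2,\dots,v_m\}$, while $S_l$ contains $Z$, $u$ and every $v_i$ except $v_l$. This gives:

> **(∗)** No $v_l$ is a shared ancestor of a different $v_i$. The observed shared ancestors of $u$ and of $z$ lie in $Z\cup\{u\}$. For $t\ge2$, those of $v_t$ lie in $Z\cup\{u,v_t\}$.

Since $u\perp z$, neither $u$ nor $z$ has an observed shared ancestor other than itself.

**Step 1: $u$ and $z$ are unaffected, and every $v_i$ is affected.**

First let $Z=\emptyset$, so that there are no hidden nodes. Every node other than $u$ lies outside some $S_t$. By (S1) and Lemma B.1(c), only $u$ can be a parentless invariant node. For $t\ge2$, statement (∗) and $u\perp v_t$ show that $v_t$ has no parent in $G'$. So $v_t$ is varying, and therefore $u$ is unaffected.

If $v_1$ were unaffected, a trek between $v_1$ and $v_2$ would have an unaffected top. That top has a parentless invariant shared ancestor, which must be $u$. This contradicts $u\perp v_2$.

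Now let $Z=\{z\}$. For $t\ge2$ there is a trek between $z$ and $v_t$, and by (S3) it meets $C_t$. If both ends were unaffected, the trek would lie in $G'$, contradicting (∗). So at least one of $z,v_t$ is affected. As $u$ is separated from both by the empty set, $u$ is unaffected.

Fix a trek between $z$ and $v_2$. By (S3), one of its ends, say $a$, is stable given $C_2=\{v_1,w_2\}$. No node of $C_2$ is a shared ancestor of $a$. Hence $a$ is unaffected and its leg avoids $C_2$. Starting from $a$, let $x$ be the first node of $C_2$ on the trek. It lies on the other leg and is entered through an arrowhead.

The node $x$ is affected. Otherwise a trek between $u$ and $x$, which exists by (S2), would lie in $G'$. It could then be continued along that leg to $z$ or $v_2$, contradicting $u\perp B_1$.

Take a directed path in $G'$ from a varying node to $x$. If it avoided the other node of $C_2$, we could walk from $a$ to $x$, go back along this path and reach $y$. This would contradict stability. So both nodes of $C_2$ are affected. Since $z\perp v_1$, the node $z$ is unaffected. Hence $v_t$ is affected for all $t\ge2$ as well.

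Step 1 and (∗) have the following consequence.

> **(†)** For each $i$, some directed path in $G'$ from a varying node to $v_i$ meets $Z\cup\{v_1,\dots,v_m\}$ only in $v_i$. If $i\ge2$, it meets $V$ only in $v_i$.

So a walk that is open until it enters a conditioned node $v_i$ through an arrowhead can be continued to $y$. This holds for every conditioning set $P_t$, and for every observed conditioning set if $i\ge2$.

**Step 2: $w_t$ is stable given $P_t$ for $t\ge2$.**

Take a trek between $u$ and $v_1\in P_t$. Its leg to $u$ lies in $G'$ and avoids $P_t$. The trek avoids $z$, because $u\perp z$. Starting from $u$, its first node in $P_t$ is therefore some $v_i$, entered through an arrowhead. By (†), $u$ is not stable given $P_t$. Since $u\in B_t$, (S1) shows that $w_t$ is stable.

**Step 3: $v_i\le w_t$ whenever $v_i\in P_t$.**

By (S2), there is a walk from $w_t$ to $v_i$ that is open given $P_t\setminus\{v_i\}$. Stop it at its first visit to $v_i$. By Step 2 and (†), it avoids $y$ and enters no $v_l\in P_t$ through an arrowhead.

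Read backwards, it therefore begins with a directed path out of $v_i$, which continues to the end $w_t$ or to a collider at $z$. The latter is impossible, since $z$ is unaffected. No node of this path after $v_i$ is varying, since the walk from $w_t$ could otherwise turn there to $y$. Hence the path lies in $G'$.

**Step 4: for $2\le i<t$, the node $w_i$ is an ancestor of $v_t$ in no component.**

By Step 3 and acyclicity, a directed path from $w_i$ avoids every $v_l\in P_i$. It also avoids $z$, because $v_1\le w_i$ makes $w_i$ affected. So it is open given $P_i$. By (S1), it cannot reach $v_t\in B_i$.

**Step 5: for $t\ge2$, the node $w_t$ is an ancestor of $v_t$ in some component.**

Let $Z=\emptyset$, and take a walk from $w_t$ to $v_t$ that is open given $P_t$. By Step 2 and (†), it is a trek that avoids $y$, and its leg to $w_t$ contains no varying node. Its top $h$ thus satisfies $h\le w_t$, so $h\in S_t\setminus P_t$. Also $h\notin B_t$ by (S1), because that leg is open. Hence $h=w_t$.

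Let $Z=\{z\}$. By (†), $v_t$ is not stable given $C_t$, so (S3) shows that $z$ is. Take a trek between $z$ and $v_t$. Its leg to $z$ avoids $C_t$. Starting from $z$, its first node in $C_t$ is therefore entered through an arrowhead, and is an ancestor of $v_t$ in the component of the trek. This node is not $v_1$, since $z\perp v_1$. It is not any other $v_i$, by (†). It is not $w_i$ with $i<t$, by Step 4. So it is $w_t$.

**Conclusion.** For $t\ge2$, let $c(t)$ be a component given by Step 5. Let $c(1)$ be a component that contains a trek between $u$ and $v_1$. One exists because $u$ is unaffected.

Suppose that $it$ is an edge of $H$ with $i<t$ and $c(i)=c(t)$. By Steps 3 and 5, $v_i$ is an ancestor of $v_t$ in this component. If $i\ge2$, this contradicts Step 4. If $i=1$, it contradicts $u\perp v_t$. So $c$ is a proper coloring of $H$, and $M'$ has at least $\chi(H)$ components. ∎

### C. Proof of Theorem 4.2

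Let $M'$ be a mixture on $V$ equivalent to $M$, with data $\Delta',G',T'$. Put $V_0=V\setminus\{r,b\}$.

**Step 1: $\Delta\subseteq\Delta'$.** This step plays the role of Proposition 4.6 of Saeed et al., without compatibility. Let $v\in\Delta\setminus\{b\}$, and choose $(u,v)\in T$ with $u$ parentless. Consecutive nodes of the sequence $u,v,b,r$ are inseparable, while $u\perp b$ and $v\perp r$.

Suppose that $v$ is invariant in $M'$. By Lemma B.1(d), each of $u,b$ is a parent of $v$ in $G'$ or a descendant of $v$ in some component. There are three cases.

- If $b$ is a parent, then a trek between $r$ and $b$ extends to $v$. This contradicts $v\perp r$.
- If $u$ is a parent and $b$ is a descendant, then $u$ and $b$ are dependent, a contradiction.
- If both are descendants, then one of them is unaffected, since $u\perp b$. The path from $v$ to that node lies in $G'$. The two paths thus give a trek between $u$ and $b$, a contradiction.

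So $v\in\Delta'$. Reversing the sequence gives $b\in\Delta'$.

**Step 2: $\Delta'=\Delta$, and stability on $V_0$ is the same in both mixtures.** Let $x\in V_0\setminus\Delta$. Then $x\perp b\mid\mathrm{pa}_G(x)$, and $b$ is never stable in $M'$. So $x$ is stable given this set in $M'$, and hence invariant. Since $r\perp v$, the node $r$ is unaffected in $M'$. Thus $\Delta'=\Delta$.

We have $r\perp V_0$, while $r$ and $b$ are dependent. So $G'$ has no edge between $r$ and $V_0$ and no edge from $b$ into $V_0$. It has no edge $b\to r$, as $r$ is unaffected. Hence $r$ and $b$ are isolated in $G'$. By Lemma B.1(e), no arc of $T'$ other than $(r,b)$ involves $r$ or $b$. By Lemma 3.4, $(r,b)\in T'$.

In either mixture, Lemma 3.4 now shows the following for $x\in V_0$ and $C\subseteq V_0\setminus\{x\}$:
$$x\text{ is stable given }C\iff x\perp b\mid C.$$
The remaining steps use only these properties, so they are symmetric in $M$ and $M'$.

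**Step 3: each node has the same varying shared ancestors in $G$ and $G'$.** Call these sets $\tau(x)$ and $\tau'(x)$. They agree for $x\in\Delta\cup\{r\}$. Any other $x$ is stable given $\mathrm{pa}_G(x)$ in $M'$. So every directed path in $G'$ from $\Delta$ to $x$ meets $\mathrm{pa}_G(x)$. By induction along a topological ordering of $G$,
$$\tau'(x)\subseteq\bigcup_{a\in\mathrm{pa}_G(x)}\tau'(a)\subseteq\tau(x).$$
The reverse inclusion follows by symmetry.

**Step 4: we may assume that $G'=G$.** We use the following fact, valid in either mixture.

> **(‡)** If $a$ is invariant, and $a,a'$ are inseparable but not adjacent in the shared graph, then $\tau(a')\not\subseteq\tau(a)$.

Indeed, by Lemma B.1(d), some component has a directed path from $a$ to $a'$. If this path contained no varying node, it would lie in the shared graph, and Lemma B.1(d) applied to $a'$ would separate the pair. So it contains a varying node. The last one lies in $\tau(a')$, and by acyclicity not in $\tau(a)$.

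If $a'\to a$ in $G$, then the pair is inseparable and $\tau(a')\subseteq\tau(a)$. By (‡) in $M'$, the two nodes are adjacent in $G'$. By symmetry, the skeletons agree.

Let $a\to c\leftarrow a'$ be an unshielded collider of $G$. Suppose that $a\perp a'\mid C$ for some $C$. Then $C$ d-separates the pair in $G$ and in $G'$. So $c\notin C$, and $c$ is also a collider in $G'$.

Suppose instead that $a,a'$ are inseparable. If $a$ is varying, it has no parents in $G'$. If $a$ is invariant, (‡) gives $\tau(c)\not\subseteq\tau(a)$. In both cases the edge is oriented $a\to c$ in $G'$, and likewise $a'\to c$. By symmetry, the unshielded colliders agree.

By the results recalled in Section 2.1, $G'$ can be turned into $G$ by covered reversals of edges on which they differ. Both ends of such an edge are invariant, so each of its copies is covered in the mixture DAG. Reversing the copies one at a time preserves acyclicity and all d-separations. We obtain an equivalent mixture with shared graph $G$ and the same number of components. Rename it $M'$. Step 2 applies to it as well.

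**Step 5: $\overline{T'}=\overline T$.** Fix an invariant node $x\in V_0$, and define
$$L=\{e: v\le e\text{ for some }(x,v)\in\overline T\},\qquad C=V_0\setminus(L\cup\{x\}).$$
The set $L$ is closed under descendants in $G$ and does not contain $x$. Hence $F(x,C)$ consists of $x$, its children in $G$ that lie in $L$, and their descendants in $G$. None of these nodes is varying.

Let $x'\in F(x,C)\setminus\{x\}$ and $(x',v')\in T$. This arc is the second member of a shielded pair whose first member is some $(x,v)\in\overline T$. So $(x,v')\in\overline T$, and $v'\in L$. By Lemma 3.4, $x$ is stable given $C$ in $M$, and hence in $M'$.

Applying Lemma 3.4 in $M'$, no arc of $T'$ leads from $x$ into $C$. Every arc of $T'$ with tail $x$ therefore has its head in $L\cap\Delta$, and so belongs to $\overline T$. Thus $T'\subseteq\overline T$, and by symmetry $\overline{T'}=\overline T$.

The sets $T'_j$ are transitive by Lemma 3.6, so $M'$ has at least $\mathrm{cov}(M)$ components. It has at least two because $\Delta'\ne\emptyset$. Proposition 3.7 gives the matching upper bound. ∎

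### D. Proof of Theorem 4.4 for Two Components

It is NP-hard to decide whether the vertices of a 3-uniform hypergraph can be colored with two colors so that no hyperedge is monochromatic (Lovász, 1973). We reduce from this problem.

For each vertex $x$, take an invariant node $w_x$, a varying node $v_x$ and the arc $(w_x,v_x)$. For each hyperedge $\{x_1,x_2,x_3\}$, take new invariant nodes $p_1,p_2,p_3$ and new varying nodes $q_1,q_2,q_3$. Add the shared edges $q_1\to p_2$, $q_2\to p_3$, and $q_i\to w_{x_i}$ for $i=1,2,3$. Add arcs

- from $p_1$ to $q_1,q_2,v_{x_2},v_{x_3}$;
- from $p_2$ to $q_2,q_3,v_{x_3}$;
- from $p_3$ to $q_3$.

Let $M$ have one component for each arc. A common topological ordering lists $p_1,q_1,p_2,q_2,p_3,q_3$ for each hyperedge, followed by the pairs $w_x,v_x$. There are no shielded pairs. By Theorem 4.2, $\kappa(M^+)\le2$ exactly when $T$ is a union of two transitive sets.

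Suppose that $T=R_1\cup R_2$ with both sets transitive. Choose $c(x)$ with $(w_x,v_x)\in R_{c(x)}$. Since $(p_i,v_{x_i})\notin T$, the arc $(p_i,q_i)$ lies in $R_{3-c(x_i)}$. A monochromatic hyperedge would put all three arcs $(p_i,q_i)$ in one set. That set would then contain $(p_1,q_3)$, which is not in $T$. So no hyperedge is monochromatic.

Conversely, let $c$ be a coloring with no monochromatic hyperedge. Color the arcs as follows.

| Arc | Color |
|---|---|
| any arc with head $v_x$ | $c(x)$ |
| $(p_i,q_i)$ | $3-c(x_i)$ |
| $(p_1,q_2)$ | $c(x_3)$ |
| $(p_2,q_3)$ | $c(x_1)$ |

Consider a composable pair whose second arc has head $v_x$. The pairs $(p_i,q_i),(w_{x_i},v_{x_i})$ have different colors. Every other such pair has its composite in $T$, and the composite has the color $c(x)$ of the second arc.

Four composable pairs remain. The arcs $(p_1,q_1),(p_2,q_3)$ have different colors, and so do $(p_1,q_2),(p_3,q_3)$. If $(p_1,q_1),(p_2,q_2)$ have the same color, then $c(x_1)=c(x_2)\ne c(x_3)$, so their composite $(p_1,q_2)$ has that color too. The pair $(p_2,q_2),(p_3,q_3)$ is handled in the same way. Hence both color classes are transitive. ∎
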